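# Coefficient Synthesis for Threshold Automata Is Undecidable with Two Indeterminates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold automata model fault-tolerant distributed algorithms whose processes act once they have received enough messages. In coefficient synthesis, some coefficients of the thresholds are integer indeterminates, and we look for values under which no process can reach an error location. Balasubramanian proved this problem undecidable for acyclic automata. In his reduction, the numbers of indeterminates, shared variables and environment variables all grow with the input.

We prove that the problem is undecidable for acyclic automata with *two* indeterminates and *one* shared variable, over the standard Byzantine environment $n>3t$, $t\ge f$. Two indeterminates is optimal. The problem is decidable with one arbitrary indeterminate, even if we add any number of others, each occurring only as a constant term or only on one side of the inequalities. Finally, we consider two special cases that were proposed for study. When fall guards contain no indeterminates, the problem is decidable if shared variables have known coefficients, and undecidable in general. For multiplicative automata with arbitrarily many indeterminates, it is undecidable.

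## 1. Introduction

Many fault-tolerant distributed algorithms let a process move only after it has heard from sufficiently many others. Threshold automata [9] capture this with guards such as $x\ge n-t-f$. Here $x$ counts messages, $n$ is the number of processes, $t$ is the number of faults to be tolerated, and $f$ is the number that actually occur. An algorithm has to be correct whenever these numbers satisfy a resilience condition. For Byzantine faults, the usual condition is $n>3t\land t\ge f$.

Since thresholds are easy to get wrong, Lazić, Konnov, Widder and Bloem [10] proposed to compute them automatically. The designer provides a *sketch*, in which some coefficients are indeterminates, and the task is to find values that make the algorithm correct. Balasubramanian [1] showed that this *coefficient synthesis problem* is undecidable, already when the sketch is acyclic and correctness means that an error location cannot be covered.

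That proof starts from a sentence of Presburger arithmetic with divisibility. It introduces an indeterminate for every universal variable, an environment variable for every existential variable, and a shared variable for every atomic formula. It therefore leaves open whether synthesis is possible for sketches with few unknowns, or for sketches over the usual variables $n,t,f$.

In this paper, we show that these restrictions do not help, even in combination. Coefficient synthesis is undecidable for acyclic sketches with two indeterminates and one shared variable over the standard Byzantine environment (Theorem 3.1). The sketch can even be fixed, apart from one integer constant.

The difficulty is that the guards of a run can only refer to the three numbers $n,t,f$ and to a counter that never decreases. We store a candidate solution of a Diophantine system in the remainders of one indeterminate modulo shifts of the other. We then show that each equation, including those involving multiplication, can be refuted using just three *quotients*, which play the roles of $n$, $t$ and $f$.

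We then prove a matching decidability result. Call an indeterminate *critical* if it multiplies a variable somewhere and occurs both on a smaller side and on a larger side of the inequalities in the sketch. Synthesis is decidable when at most one indeterminate is critical, with no restriction on the number of indeterminates, the environment or the control flow (Theorem 4.1). Finally, we treat the unbounded synthesis problem for the two classes suggested in the conclusion of [1]: sketches without indeterminates in fall guards, and multiplicative sketches (Theorems 4.4 and 4.5).

**Related work.** The closest result is the undecidability theorem of [1]. Decidability was known for sane guards with bounded denominators [10] and for coefficients of bounded size [1, 2].

Presburger arithmetic with multiplication by one parameter is decidable [4, 11], and we use this in Section 4. Two multipliers are known to be much more expressive. Glivický and Pudlák [6] use them to define multiplication on an initial segment, with alternating quantifiers. Bogart, Goodrick, Nguyen and Woods [3] pack any number of parameters into two for the purpose of counting solutions. Their packing adds quantified variables for each packed parameter, whereas we have only three variables available.

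Storing a tuple as a list of remainders goes back to Gödel [7]. Tan and Wang [13] recently used this idea to prove undecidability of reachability for parametric timed automata with two clocks and two parameters, also on a fixed control graph. There, one run verifies the whole tuple with the help of loops and clock resets. We have neither, and our check for multiplication is different.

Our classification of indeterminates by sides follows lower-bound/upper-bound timed automata [8]. The monotonicity behind it is also used in [1, Section 4.3].

**Organization of the paper.** Section 2 contains the definitions. Section 3 proves the main theorem. Section 4 gives the decidability result and the two special cases, and Section 5 concludes.

## 2. Preliminaries

We write $\mathbb N$ for the non-negative integers.

### 2.1. Threshold Automata

We use the model of [1].

**Environment.** An *environment* $(\Pi,RC,N)$ has a finite set $\Pi$ of variables over $\mathbb N$, a *resilience condition* $RC\subseteq\mathbb N^\Pi$ given by a linear formula, and a linear function $N\colon RC\to\mathbb N$ giving the number of modeled processes. The *standard Byzantine environment* is
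$$\Pi=\{n,t,f\},\qquad RC:\ n>3t\ \land\ t\ge f,\qquad N=n-f.$$

**Threshold automata.** A *threshold automaton* has finitely many locations, some of them initial, finitely many *shared variables* over $\mathbb N$, and finitely many *rules*. A rule consists of a source location, a target location, a set of shared variables to be incremented by one, and a conjunction of *guards*
$$\beta\cdot x\ \bowtie\ \alpha_0+\alpha_1\cdot p_1+\dots+\alpha_{|\Pi|}\cdot p_{|\Pi|}.$$
Here $x$ is a shared variable, the $p_i$ are the environment variables, ${\bowtie}\in\{\ge,>,=,<,\le\}$, the $\alpha_i$ are integers, and the *left coefficient* $\beta$ is a positive integer.

Guards with $\ge$ or $>$ are *rise guards*, and guards with $\le$ or $<$ are *fall guards*. An equality counts as the conjunction of one of each. The automaton is *acyclic* if the graph formed by its locations and rules has no cycles, including self-loops.

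**Configurations and transition relation.** A *configuration* consists of a valuation $\mathbf p\in RC$, a valuation of the shared variables, and a distribution of $N(\mathbf p)$ processes over the locations. It is *initial* if all shared variables are $0$ and all processes are in initial locations. A rule can fire if its source holds a process and its guards are true. Firing moves that process to the target and performs the increments. The valuation $\mathbf p$ never changes.

**Coverability.** A configuration *covers* a location $\ell$ if it has a process in $\ell$. The automaton *can cover* $\ell$ if such a configuration is reachable from some initial configuration.

**Coefficient synthesis.** A *sketch* $\mathsf{TA}$ is a threshold automaton in which each coefficient of a guard is either an integer or a single *indeterminate*. An indeterminate may occur many times, but an expression such as $s+1$ is not a legal coefficient. An *assignment* $\mu$ gives each indeterminate an integer value, which must be positive if the indeterminate occurs as a left coefficient. The resulting automaton is $\mathsf{TA}[\mu]$. The *coefficient synthesis problem* is the following.

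> *Given:* An environment, a sketch $\mathsf{TA}$ and a location $\ell$.
>
> *Decide:* Is there an assignment $\mu$ for which $\mathsf{TA}[\mu]$ cannot cover $\ell$?

Coverability is decidable for each assignment [2, Corollary 1], so the yes-instances are recursively enumerable.

## 3. Undecidability with Two Indeterminates

Our main result is the following.

**Theorem 3.1.** *Coefficient synthesis is undecidable for acyclic sketches with two indeterminates and one shared variable over the standard Byzantine environment.*

*More precisely, for every recursively enumerable set $E\subseteq\mathbb N$ there is a computable family $(\mathsf{TA}_e)_{e\in\mathbb N}$ of such sketches, with a location $end$, such that $(\mathsf{TA}_e,end)$ is a yes-instance if and only if $e\in E$. The sketches differ only in the constant terms of two guards, and no left coefficient is an indeterminate.*

We first put Diophantine equations in a form suited to our encoding, and then give the reduction.

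### 3.1. Normal Diophantine Systems

A *normal system* has unknowns $z_1,\dots,z_k$ over $\mathbb N$, where $k\ge2$, and finitely many equations of the following forms:

- (E0) $z_j=e$, where $e\in\mathbb N$;
- (E1) $z_j=z_i$, where $i\neq j$;
- (E2) $3z_j=2z_{j+1}+z_{j+2}$;
- (E3) $z_{j+2}=z_{j+1}+z_j(z_{j+1}-z_j)$.

**Lemma 3.2.** *For every recursively enumerable $E\subseteq\mathbb N$ there are normal systems $S_e$, identical except for the right-hand side of one equation $z_j=e$, such that $S_e$ is solvable if and only if $e\in E$.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [12], there is an integer polynomial $P$ such that $e\in E$ if and only if $P(e,\mathbf y)=0$ has a solution over $\mathbb N$. Move the negative terms to the other side, and introduce an unknown for $e$, for every constant and for every subexpression. This leaves equations that fix an unknown to a constant, and equations $u=v$, $u+v=w$ and $uv=w$.

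Write $\mathrm{Lin}(u,v,w)$ for $3u=2v+w$, and $\mathrm{Mul}(u,v,w)$ for $w=v+u(v-u)$. Then
$$\begin{aligned}
w=3u&\iff \mathrm{Lin}(u,0,w),\\
w=2u&\iff \mathrm{Lin}(w,3u,0),\\
w=u+v&\iff \mathrm{Lin}(2w,3u,6v),\\
w=uv&\iff \mathrm{Mul}(u,u+v,u+v+w).
\end{aligned}$$
Each constant or compound argument on the right can be replaced by a fresh unknown, defined by (E0) or by the preceding lines. Finally, give every occurrence of $\mathrm{Lin}$ or $\mathrm{Mul}$ three fresh consecutive unknowns, and equate them with its arguments using (E1). ∎

### 3.2. The Reduction

Fix a normal system $S$ with $k$ unknowns. We use the constants
$$D=k!,\qquad d_i=iD\quad(1\le i\le k),\qquad B=20+d_k,\qquad K=2d_k.$$

**First stage: The environment and the indeterminates.** The environment is the standard Byzantine one. The only shared variable is $x$, and the indeterminates are $a$ and $s$. When an assignment is understood, we use the same letters for their values and put
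$$b=-s,\qquad m_i=b+d_i.$$
The symbols $b$ and $m_i$ are used only in the analysis and do not appear in the sketch.

**Second stage: The sketch.** The construction has three phases. The first describes what a sketch can check. The second explains how an assignment encodes $k$ numbers. The third lists the checks that force these numbers to solve $S$.

#### 3.2.1. First phase

A *probe* is a conjunction of guards on $x$ whose first guard has the form $x=\theta$. We call $\theta$ its *sample*. A *test* is a non-empty set of at most three probes.

Fix an assignment. A triple $(n,t,f)\in RC$ is a *witness* for a test if every probe of the test becomes true when $x$ is replaced by that probe's sample. The witness is *tame* if all these samples lie in $[0,K(n-1)]$. Intuitively, a witness shows that the assignment is wrong, and tameness ensures that there are enough processes to detect this.

**Lemma 3.3.** *From a finite set of tests we can construct an acyclic sketch, with $x$ as its only shared variable and with a location $end$, such that under every assignment:*

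1. *if some test has a tame witness, then $end$ can be covered;*
2. *if $end$ can be covered, then some test has a witness.*

*Proof.* The only initial location is $start$. From it we add a chain of $2K$ unguarded rules through fresh locations, each incrementing $x$. For every test and every ordering of its probes, we also add a separate path from $start$ to $end$. Its rules are guarded by the probes in that order and increment nothing. This sketch is acyclic.

Suppose $(n,t,f)$ is a tame witness. Let one process follow the path on which the samples appear in non-decreasing order. Since $3f\le n-1$, there are $n-f-1\ge(n-1)/2$ other processes. Using the chain, they can raise $x$ one step at a time up to at least $K(n-1)$. They pause at each sample while the first process passes the corresponding probe. This covers $end$.

Conversely, if a run covers $end$, then all rules on one of the paths have fired. Each fired when $x$ was equal to its sample. Hence the valuation $(n,t,f)$ of the run is a witness. ∎

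#### 3.2.2. Second phase

For $1\le i\le k$ and $p\in\{t,f\}$, consider the probe
$$\mathrm{Quo}_i(p):\qquad x=a+s\cdot p\ \land\ x>s+d_i\cdot p\ \land\ x\le d_i+d_i\cdot p.$$
Suppose $b>0$. At the sample $x=a-bp$ we have $d_ip-x=m_ip-a$, so the probe says that
$$-d_i\le m_ip-a<b.$$
The interval $[-d_i,b)$ contains exactly $m_i$ integers. Hence exactly one integer $p$ satisfies the probe. We call it $q_i$ and put $c_i=m_iq_i-a$. Thus
$$-d_i\le c_i<b,\qquad c_i\equiv-a\pmod{m_i},\tag{1}$$
and the sample at $p=q_i$ is $d_iq_i-c_i$. The intended meaning is $c_i=z_i+1$.

A guard cannot multiply two of the remainders $c_i$. However, modulo $m_j$, multiplication by $a$ acts as multiplication by $-c_j$. Moreover $m_i\equiv(i-j)D$ modulo $m_j$, so the identity $m_iq_i=a+c_i$ gives
$$(i-j)D\,q_i\equiv c_i-c_j\pmod{m_j}.\tag{2}$$
The product $a\cdot q_i$, which a guard can form, therefore carries information about $c_j(c_i-c_j)$.

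To each equation of type (E1), (E2) or (E3), with $j$ as in its definition, we attach the following data.

| Type | $i$ | $i'$ | $\gamma$ | $\Delta$ | $W$ |
|---|---|---|---|---|---|
| (E1) | $i$ | $i$ | $0$ | $(i-j)D$ | $c_j(c_j-c_i)$ |
| (E2) | $j+1$ | $j+2$ | $a$ | $2D$ | $c_j(3c_j-2c_{j+1}-c_{j+2})$ |
| (E3) | $j+1$ | $j+2$ | $2$ | $D$ | $c_{j+2}-c_j-c_j(c_{j+1}-c_j)$ |

In all three cases $i\le i'$, and we put
$$V=a\,q_i+\gamma\,q_{i'}.$$

**Lemma 3.4.** *If $b>0$, then $\Delta V\equiv W\pmod{m_j}$. If also $c_1,\dots,c_k\ge1$, then $W=0$ if and only if $(c_1-1,\dots,c_k-1)$ satisfies the equation.*

*Proof.* By (1) and (2), the number $\Delta V$ is congruent modulo $m_j$ to
$$\begin{aligned}
&-c_j(c_i-c_j)&&\text{for (E1)},\\
&-c_j\bigl(2(c_{j+1}-c_j)+(c_{j+2}-c_j)\bigr)&&\text{for (E2)},\\
&-c_j(c_{j+1}-c_j)+(c_{j+2}-c_j)&&\text{for (E3)}.
\end{aligned}$$
In each case this is $W$.

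Now write $c_h=z_h+1$ for all $h$. For (E1) and (E2), $W$ is the non-zero number $c_j$ times the difference of the two sides of the equation. For (E3), expanding gives $W=z_{j+2}-z_{j+1}-z_j(z_{j+1}-z_j)$. ∎

#### 3.2.3. Third phase

We now list the tests. Semicolons separate the probes of a test. A test containing $\neq$ abbreviates two tests, one with $<$ and one with $>$. After each test we state the condition under which a triple in $RC$ is a witness. From (T2) on, this description assumes $b>0$.

The first two tests force $b$ and $a$ to be large.

**(T1)** $\quad x=0\ \land\ x=n-1\ \land\ x\le s+B\cdot n$.

The condition is $n=1$ and $b\le B$.

**(T2)** $\quad x=0\ \land\ x\ge s+f\ \land\ x\ge t+s\cdot f\ \land\ x\ge a+s\cdot t$.

The condition is $f\le b$, $t\le bf$ and $a\le bt$.

The next two tests are included for every $1\le i\le k$. They force $c_i$ to be positive and smaller than $\sqrt{b/3}$, which will let us turn congruences into equalities.

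**(T3)** $\quad\mathrm{Quo}_i(t)\ \land\ x\ge d_i\cdot t$.

The condition is $t=q_i$ and $c_i\le0$.

**(T4)** $\quad\mathrm{Quo}_i(t)\ \land\ 10\cdot x\le 10d_i\cdot t-f\ ;\qquad x=s\cdot n+a\cdot f\ \land\ x\le d_i\cdot n\ \land\ x>d_i\cdot n-f$.

The condition is $t=q_i$, $f\le10c_i$ and $0\le m_in-af<f$.

Finally, we include (T5) for every equation $z_j=e$ of $S$, and (T6) for every other equation, with the data from the table.

**(T5)** $\quad\mathrm{Quo}_j(t)\ \land\ x\neq d_j\cdot t-(e+1)$.

The condition is $t=q_j$ and $c_j\ne e+1$.

**(T6)** $\quad\mathrm{Quo}_i(t)\ ;\quad \mathrm{Quo}_{i'}(f)\ ;\quad x=d_j+s\cdot n+a\cdot t+\gamma\cdot f\ \land\ x>s+d_j\cdot n\ \land\ x<d_j+d_j\cdot n$.

The condition is $t=q_i$, $f=q_{i'}$ and $m_j(n-1)<V<m_jn$. Indeed, the last sample is then $d_j+V-bn$.

Every coefficient in these guards is an integer, $a$ or $s$, and every left coefficient is $1$ or $10$. The next two lemmas prove that the tests are correct.

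**Lemma 3.5.** *If $S$ is solvable, then there is an assignment with $a>0$ and $b>0$ under which no test has a witness.*

*Proof.* Let $(z_1,\dots,z_k)$ be a solution. Choose $b>B$ such that $b\equiv1\pmod D$ and $b>10(z_i+1)^2$ for all $i$.

Every $m_i$ is congruent to $1$ modulo $k!$, so it has no prime factor $\le k$. For $i\ne j$, all prime factors of $m_i-m_j=(i-j)D$ are at most $k$. Hence the $m_i$ are pairwise coprime, and every $\Delta$ in the table is invertible modulo every $m_j$.

By the Chinese remainder theorem, choose $a>b^3$ with $a\equiv-(z_i+1)\pmod{m_i}$ for all $i$. By (1) we get $c_i=z_i+1$. It is now immediate that (T1), (T3) and (T5) have no witness. A witness for (T2) would give $a\le b^3$, so there is none.

Suppose (T4) has a witness, and let $\rho=m_in-af$. Then $\rho\equiv c_if\pmod{m_i}$. This is impossible, because
$$0\le\rho<f\le c_if\le10c_i^2<m_i.$$

For (T6), Lemma 3.4 gives $W=0$ and hence $m_j\mid\Delta V$. Thus $m_j\mid V$, and $V$ does not lie strictly between two consecutive multiples of $m_j$. ∎

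**Lemma 3.6.** *If $S$ is not solvable, then under every assignment some test has a tame witness.*

*Proof.* If $b\le B$, then $(1,0,0)$ is a witness for (T1). If $b>B$ and $a\le b^3$, then $(3b^2+1,b^2,b)$ is a witness for (T2). Both are tame, since their sample is $0$.

Assume from now on that $b>B$ and $a>b^3$. Then $d_i<b$, $b<m_i<2b$, and
$$q_i\ge\frac{a-d_i}{m_i}>\frac{b^2-1}{2}\ge10b.\tag{3}$$

We first show that every witness for (T3)–(T6) is tame. In such a witness $t$ is one of the $q_i$, so $n>30b$. A sample of $\mathrm{Quo}_i(p)$ exceeds $d_iq_i-b$. The second sample of (T4) exceeds $d_in-f$, and the last sample of (T6) exceeds $d_jn-b$. All these lower bounds are non-negative. The guards also bound every sample from above by $d_k(n+1)\le K(n-1)$.

It therefore suffices to find a witness. There are three cases.

*Case 1: some $c_i\le0$.* Then $(3q_i+1,q_i,0)$ is a witness for (T3).

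*Case 2: all $c_i$ are positive, and $3c_i^2\ge b$ for some $i$.* Write $c=c_i$ and $m=m_i$, so that $m\le6c^2$. Let $h$ be the least integer with $hm\ge4c^2$. Then $hm<10c^2$. Put
$$t=q_i,\qquad f=\lceil hm/c\rceil,\qquad n=ft-h.$$
We have $4c\le f\le10c$, and
$$mn-af=f(mt-a)-hm=cf-hm\in[0,c)\subseteq[0,f).$$
So the condition of (T4) holds.

It remains to check $RC$. By (1) and (3), $f\le10c<10b\le t$. Also $mn\ge af\ge4a>4m(t-1)$, since $a=mt-c$ and $c<m$. Hence $n>4(t-1)\ge3t$.

*Case 3: $c_i\ge1$ and $3c_i^2<b$ for all $i$.* Since $S$ is not solvable, $(c_1-1,\dots,c_k-1)$ violates some equation. If this equation is $z_j=e$, then $(3q_j+1,q_j,0)$ is a witness for (T5).

Otherwise $W\neq0$ by Lemma 3.4. The table shows that
$$|W|\le3\max_h c_h^2<b<m_j.$$
So $m_j\nmid W$, and Lemma 3.4 gives $m_j\nmid V$. The triple
$$n=\lceil V/m_j\rceil,\qquad t=q_i,\qquad f=q_{i'}$$
therefore satisfies the condition of (T6).

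Again we check $RC$. For every $h$ we have $0<c_h<m_h$, and so $q_h=\lceil a/m_h\rceil$. As $i\le i'$, this gives $t\ge f$. Finally, $V\ge at$ and $a>b^3>3m_j$, so $n>3t$. ∎

**Example 3.7.** Let $S$ be the single equation $z_3=z_2+z_1(z_2-z_1)$, so that $D=6$. To encode the solution $(2,5,11)$, take $b=1441$. The moduli are $1447$, $1453$ and $1459$, and we choose $a>b^3$ so that $(c_1,c_2,c_3)=(3,6,12)$. Modulo $1447$ we have $a\equiv-3$, $6q_2\equiv3$ and $12q_3\equiv9$. Hence
$$6V=a\cdot6q_2+12q_3\equiv-9+9=0,$$
and (T6) has no witness. If we encode the wrong value $c_3=13$ instead, then $6V\equiv1$, and $end$ can be covered with $t=q_2$, $f=q_3$ and $n=\lceil V/1447\rceil$.

### 3.3. Wrapping up

**Proof of Theorem 3.1.** Take the systems $S_e$ from Lemma 3.2, and let $\mathsf{TA}_e$ be the sketch that Lemma 3.3 builds from the tests for $S_e$.

If $e\in E$, then by Lemmas 3.5 and 3.3(2), some assignment prevents $end$ from being covered. If $e\notin E$, then by Lemmas 3.6 and 3.3(1), $end$ can be covered under every assignment.

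The constants $D$, $d_i$, $B$ and $K$ do not depend on $e$. So $e$ affects only the two single-probe tests (T5) of one equation, and each of these contributes one guard that mentions it. Taking $E$ undecidable proves the first statement. ∎

**Remark 3.8.** The theorem remains true if $a$ and $s$ may take rational or real values. For each $\alpha\in\{a,s\}$, add a path from $start$ to $end$ with two rules. The first is guarded by $x=1\land x=t$, and the second by $x>\alpha+n-t\land x<\alpha+n$. No process can complete this path if $\alpha$ is an integer. Otherwise one can, with $t=1$, $f=0$ and $n$ large.

## 4. Decidability with One Critical Indeterminate

We now show that two indeterminates are necessary in Theorem 3.1. Split every equality guard into two inequalities. Each guard then has a *lower side* and an *upper side*. For example, $\beta\cdot x$ is the upper side of a rise guard and the lower side of a fall guard. An indeterminate is

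- *one-sided* if it occurs only on lower sides, or only on upper sides;
- *additive* if it occurs only as the constant term $\alpha_0$;
- *critical* if it is neither one-sided nor additive.

**Theorem 4.1.** *Over arbitrary environments, coefficient synthesis is decidable for sketches with at most one critical indeterminate. In particular, it is decidable for sketches with one indeterminate.*

We use three known results.

- **(F1)** The reachability relation of a threshold automaton is effectively definable in Presburger arithmetic [2, Theorem 5].
- **(F2)** Every Presburger-definable subset of $\mathbb N^m$ is effectively a finite union of *linear sets* $w+\mathbb Ng_1+\dots+\mathbb Ng_d$, where $w,g_1,\dots,g_d\in\mathbb N^m$ [5].
- **(F3)** Extend Presburger arithmetic over $\mathbb Z$ by the function $y\mapsto s\cdot y$, for one free integer parameter $s$. It is decidable whether a given first-order formula is satisfiable for some value of $s$ [11, Theorems 2 and 3]; see also [4].

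Fact (F3) can handle one critical indeterminate together with additive ones. One-sided indeterminates may also multiply variables, so the main task is to remove them.

### 4.1. Coverability as a Disjunction of Linear Systems

We need a description of coverability in which guards are never negated. As in [2, 9], we obtain it by cutting runs into boundedly many pieces.

A *guard system* is a finite conjunction of guards of the sketch, in which the occurrences of shared and environment variables have been replaced by affine forms in new variables $\lambda\in\mathbb N^d$. All coefficients of these forms, including the constant terms, must be natural numbers.

**Lemma 4.2.** *Suppose no initial configuration covers $\ell$. We can compute finitely many guard systems such that, for every assignment $\mu$, the automaton $\mathsf{TA}[\mu]$ can cover $\ell$ if and only if one of them is solvable under $\mu$.*

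*Proof.* Let $\mathcal R$ be the set of rules. A *plan* is a sequence $r_1,\dots,r_h$ of rules with $1\le h\le2|\mathcal R|$. Let $\mathcal R_i$ be the set of rules that occur both among $r_1,\dots,r_i$ and among $r_{i+1},\dots,r_h$. A tuple $(\sigma_1,\sigma_1',\dots,\sigma_h,\sigma_h')$ of configurations *follows* the plan if, when all guards are ignored,

- $\sigma_1$ is initial and $\sigma_h'$ covers $\ell$;
- firing $r_i$ leads from $\sigma_i$ to $\sigma_i'$;
- for $i<h$, the configuration $\sigma_{i+1}$ is reachable from $\sigma_i'$ using rules in $\mathcal R_i$.

We claim that $\mathsf{TA}[\mu]$ can cover $\ell$ if and only if some tuple follows some plan and each $\sigma_i$ satisfies the guards of $r_i$ under $\mu$.

($\Rightarrow$): In a covering run, mark the first and the last firing of every rule that is used. The first and last steps of the run are marked. The marked steps give the required plan and tuple.

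($\Leftarrow$): The tuple yields a run that ignores guards. Every firing of a rule $r$ in it is either a step of the plan, or lies between two steps of the plan that fire $r$. Shared variables never decrease and environment variables never change, so a guard that holds at two moments holds in between. Hence the run respects all guards.

By (F1), applied to automata without guards, the tuples following a given plan form a Presburger-definable set that is independent of $\mu$. Decompose it into linear sets by (F2). For each linear set, substitute its parametrization $w+\lambda_1g_1+\dots+\lambda_dg_d$ into the conditions that $\sigma_i$ satisfies the guards of $r_i$. This gives the guard systems. ∎

### 4.2. Removing the One-Sided Indeterminates

We will replace the one-sided indeterminates by a single number $u$ that tends to infinity. The next lemma describes solvability for all $u$ without multiplying by $u$.

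Given vectors $w_0,w_1,\dots$ and an affine form $F$, write $F[0]=F(w_0)$, and $F[i]=F(w_i)-F(\mathbf 0)$ for $i\ge1$.

**Lemma 4.3.** *Let $P_1,\dots,P_r,L_1,\dots,L_r$ be affine forms in $\lambda$ with integer coefficients. Suppose all coefficients of the $P_j$, including their constant terms, are non-negative. The system*
$$u\cdot P_j(\lambda)\le L_j(\lambda)\qquad(1\le j\le r)\tag{4}$$
*has a solution in $\mathbb N^d$ for every integer $u\ge1$ if and only if there are $w_0,\dots,w_r\in\mathbb N^d$ such that, for all $i$ and $j$,*
$$L_j[i]\ge0\qquad\text{and}\qquad\bigl(P_j[i]>0\ \Rightarrow\ L_j[i']>0\text{ for some }i'>i\bigr).\tag{5}$$

*Proof.* ($\Leftarrow$): Put $\lambda(T)=\sum_iT^iw_i$. Then $F(\lambda(T))=\sum_iF[i]T^i$ for every affine form $F$. Both $P_j(\lambda(T))$ and $L_j(\lambda(T))$ are polynomials in $T$ with non-negative coefficients. By (5), the first is zero or has smaller degree than the second. So for each $u$, every sufficiently large integer $T$ gives a solution.

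($\Rightarrow$): Choose a solution $\lambda_u$ for every $u$. All of them lie in
$$X=\{\lambda\in\mathbb N^d: L_j(\lambda)\ge0\text{ for all }j\}.$$
By (F2), after passing to a subsequence, they lie in one linear subset of $X$, say $\lambda_u=w+\sum_h\kappa_h(u)\,g_h$. Since this linear set is contained in $X$, the linear part of each $L_j$ is non-negative on each $g_h$. The same holds for the $P_j$ by assumption.

Pass to a further subsequence on which each $\kappa_h$ is constant or tends to infinity, and on which the ratio of any two unbounded $\kappa_h$ converges in $[0,\infty]$. Add the terms with constant $\kappa_h$ to $w$, obtaining $w_0\in X$.

Put two of the remaining indices in the same class if their ratio has a finite positive limit. Number the classes $1,2,\dots$ by increasing growth. Let $w_i$ be the sum of the $g_h$ in class $i$, let $\tau_i$ be one of the functions $\kappa_h$ of that class, and let $\tau_0=1$. If $F$ is any of the $P_j$ or $L_j$, then all contributions to $F(\lambda_u)$ are non-negative, and so
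$$F(\lambda_u)=\Theta\Bigl(\sum_iF[i]\,\tau_i(u)\Bigr).$$

Suppose $P_j[i]>0$ and $L_j[i']=0$ for all $i'>i$. Then $P_j(\lambda_u)=\Omega(\tau_i(u))$ and $L_j(\lambda_u)=O(\tau_i(u))$, which contradicts (4) for large $u$. Hence the vectors $w_i$ satisfy (5).

To obtain the right number of vectors, keep $w_0$ and, for each $j$, the last $w_i$ with $i\ge1$ and $L_j[i]>0$, if there is one. Then pad the list with zero vectors. Both operations preserve (5). ∎

**Proof of Theorem 4.1.** Whether some initial configuration covers $\ell$ is a Presburger question that does not involve the indeterminates. If one does, the answer is no. So assume that Lemma 4.2 applies.

Let $s$ be the critical indeterminate, or a dummy if there is none. Let $\mathbf v$ be the tuple of additive indeterminates that are not one-sided. For $u\ge1$, give each one-sided indeterminate the value

- $u$, if it occurs only on lower sides;
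- $1$, if it occurs only on upper sides and is a left coefficient somewhere;
- $-u$, otherwise.

Together with values for $s$ and $\mathbf v$, this defines an assignment $\mu_{s,\mathbf v,u}$.

All variables in guards are non-negative. Hence increasing an indeterminate that occurs only on lower sides can only disable rules, and so can decreasing one that occurs only on upper sides. It follows that the instance is positive if and only if some $\mathsf{TA}[\mu_{s,\mathbf v,u}]$ cannot cover $\ell$.

Under $\mu_{s,\mathbf v,u}$, every guard system takes the form (4), after subtracting $1$ from the upper side of each strict inequality. The coefficients of the $P_j$ are natural numbers. In $L_j$, the coefficients of $\lambda$ are affine in $s$, and the constant term is affine in $s$ and $\mathbf v$.

A system (4) that is solvable for $u$ is also solvable for all smaller values. As there are finitely many systems, $\mathsf{TA}[\mu_{s,\mathbf v,u}]$ can cover $\ell$ for every $u$ if and only if a single system is solvable for every $u$. By Lemma 4.3, this is expressed by a computable formula $\Psi(s,\mathbf v)$ of the logic in (F3).

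The instance is therefore positive if and only if $\neg\Psi(s,\mathbf v)$ is satisfiable, where we add the conjunct $s\ge1$ if $s$ is a left coefficient. This is decidable by (F3). ∎

### 4.3. Two Special Cases of Coefficient Synthesis

The conclusion of [1] suggests two classes for further study. The first consists of sketches in which no fall guard, and hence no equality guard, contains an indeterminate. Here the answer depends on the left coefficients.

**Theorem 4.4.** *Consider sketches in which no fall guard contains an indeterminate.*

1. *If all left coefficients are constants, coefficient synthesis is decidable.*
2. *If left coefficients may be indeterminates, it is undecidable. This holds for acyclic sketches with two indeterminates, three locations, five shared variables and only rise guards, over a fixed environment with thirteen variables.*

*Proof.* In the first case, every indeterminate occurs only on lower sides, so Theorem 4.1 applies.

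For the second, take the tests for a normal system $S$, and use $a$ and $b=-s$ as the indeterminates. Let $p$ range over four variables $o,n,t,f$, where $o$ stands for the constant $1$. After substituting the samples for $x$, being a witness for a test becomes a conjunction of linear constraints with integer coefficients in the quantities $p$, $ap$ and $bp$. We include $n>3t$ and $t\ge f$ among these constraints.

The new environment has variables $p$, $A_p$ and $B_p$ for each of the four choices of $p$, and one more variable $M$. Its resilience condition is trivial, and $N=M$. The shared variables are $y$ and the four variables $y_p$. No rule increments $y$, so guards $y\ge\theta$ can express any linear equation or inequality with integer coefficients between environment variables.

The locations are $start$, $idle$ and $end$, and only $start$ is initial. For each $p$, an unguarded rule from $start$ to $idle$ increments $y_p$. For each test, a rule from $start$ to $end$ checks

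- the constraints of the test, with $A_p$ and $B_p$ in place of $ap$ and $bp$;
- the equations $o=1$ and $M=1+\sum_pp$;
- for each $p$, the rise guards
$$y_p\ge p,\qquad a\cdot y_p\ge A_p,\qquad y\ge a\cdot p-A_p,\qquad b\cdot y_p\ge B_p,\qquad y\ge b\cdot p-B_p.$$

When such a rule fires, a process is still in $start$, so $\sum_py_p\le M-1=\sum_pp$. This forces $y_p=p$ for all $p$. The remaining guards then give $A_p=ap$ and $B_p=bp$, so $(n,t,f)$ is a witness.

Conversely, given a witness and $a,b>0$, choose these values for $o$, $M$, $A_p$ and $B_p$. Let $p$ processes increment $y_p$, for each $p$, and move the last process to $end$.

Thus, for positive $a$ and $b$, the location $end$ can be covered exactly when some test has a witness. By Lemmas 3.5 and 3.6, the instance is positive if and only if $S$ is solvable. ∎

The second class is defined by *multiplicativity* [2, Definition 2]. This requires that $RC$ and the rational solution set of each guard are closed under multiplication by positive integers, and that $N$ commutes with such multiplication. Over the standard Byzantine environment, it holds whenever all guards have constant term $0$. Without a limit on the number of indeterminates, this case has a short direct proof.

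**Theorem 4.5.** *With arbitrarily many indeterminates, coefficient synthesis is undecidable for acyclic sketches that are multiplicative under every assignment, even with one shared variable over the standard Byzantine environment.*

*Proof.* Solvability of systems of equations $u=1$, $u+v=w$ and $uv=w$ over the positive integers is undecidable. This follows from [12] by shifting the unknowns and naming subexpressions, as in Lemma 3.2. Given such a system, make every unknown an indeterminate and use the following tests.

| For each | Test |
|---|---|
| unknown $u$ | $x=0\ \land\ x<f\ \land\ x\ge u\cdot f$ |
| equation $u=1$ | $x=f\ \land\ x\ne u\cdot f$ |
| equation $u+v=w$ | $x=t\ \land\ x=f\ ;\quad x=u\cdot t+v\cdot f\ \land\ x\neq w\cdot f$ |
| equation $uv=w$ | $x=t\ \land\ x=u\cdot f\ ;\quad x=v\cdot t\ \land\ x\neq w\cdot f$ |

A witness in the first row implies $u\le0$. A witness in any other row implies that its equation fails. So under a positive solution, no test has a witness.

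Now consider any other assignment. If some value is not positive, use the first row. Otherwise use the row of a failing equation. Take $f=1$, take $t=u$ in the last row and $t=1$ in the others, and take $n$ large. This is a tame witness for $K=1$.

The proof of Lemma 3.3 works for any $K\ge1$ and any set of indeterminates, so it turns these tests into the required sketch. All its guards have constant term $0$. ∎

## 5. Conclusion

We have determined how many integer indeterminates make coefficient synthesis against coverability undecidable. With one, the problem is decidable. With two, it is undecidable, even for acyclic sketches with a single shared variable over the standard Byzantine environment. The undecidability result extends to every specification language that can express coverability. The decidability result allows any number of further additive or one-sided indeterminates.

Our main reduction uses all three of $n$, $t$ and $f$. We do not know whether two indeterminates suffice for undecidability with only one or two environment variables, or under multiplicativity. The exact complexity of the class in Theorem 4.1 also remains to be determined.
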